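\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Depth-Uniform Tight Bounds on the Smallest Eigenvalue\\ of the Neural Tangent Kernel for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Mondelli and Mont\'ufar proved that one layer with $\tilde\Omega(N)$ neurons keeps the Neural Tangent Kernel (NTK) of a ReLU network on $N$ samples away from singularity. Their finite-width bounds contain unspecified functions of the depth $L$, and their infinite-width bounds differ by a factor $L$. We prove a lower bound with constants independent of $L$, for any set of wide layers and any initialization variances. We also prove a matching upper bound whenever the network without its wide layers has at most $N/4$ weights. For example, with unit variances a single wide layer at position $k$ gives a normalized eigenvalue of order $1/k$. For networks of constant width $n$, we show that $n=\tilde\Theta(NL)$ is the threshold for the eigenvalue to grow linearly in $L$. In addition, the rank of the NTK is $\tilde O(n(n+d))$ in input dimension $d$, although the hidden layers hold about $Ln^2$ weights. All the results allow the depth to be as large as the smallest width, up to a logarithm.
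\end{abstract}

\section{Introduction}
Fix widths $n_0=d,n_1,\dots,n_{L-1},n_L=1$ and matrices $W_l\in\RR^{n_{l-1}\times n_l}$ with independent $\mathcal N(0,\beta_l^2)$ entries. With $\sigma(t)=\max(t,0)$, they define the network
\begin{equation}\label{eq:net}
f_0(x)=x,\qquad f_l(x)=\sigma(W_l^Tf_{l-1}(x))\quad(l<L),\qquad f_L(x)=W_L^Tf_{L-1}(x).
\end{equation}
Its NTK matrix on samples $x_1,\dots,x_N$, and the natural scale of this matrix, are
\begin{equation}\label{eq:ntk}
\bar K^{(L)}_{ij}=\sum_{k=1}^L\big\langle\nabla_{W_k}f_L(x_i),\nabla_{W_k}f_L(x_j)\big\rangle,
\qquad \Lambda=\prod_{l=1}^{L-1}\frac{n_l}{2}\prod_{l=1}^L\beta_l^2 .
\end{equation}
If all $\beta_l=1$ and the hidden widths tend to infinity, then $\bar K^{(L)}/\Lambda$ converges in probability to a deterministic matrix $K^{(L)}$ \cite{JGH,Arora}. Lower bounds on the smallest eigenvalues of these matrices underlie many results on gradient descent, memorization and generalization \cite{Du,MZ}.

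For concentrated data of norm about $\sqrt d$, Nguyen, Mondelli and Mont\'ufar \cite[Theorems 3.2 and 4.1]{NMM} proved that $\Omega(d)\le\lmin(K^{(L)})\le O(Ld)$ and that
\begin{equation}\label{eq:old}
c(L)\,d\Lambda\sum_{k=2}^L\xi_{k-1}\beta_k^{-2}\le\lmin(\bar K^{(L)})\le C(L)\,d\Lambda\sum_{k=1}^L\beta_k^{-2}.
\end{equation}
Here $\xi_l\in\{0,1\}$ indicates whether layer $l$ has $\tilde\Omega(N)$ neurons, and $c(L),C(L)$ are not specified. Later work reduced the number of neurons at fixed depth, for smooth activations \cite{BAM}. The closest result with explicit depth is due to Karhadkar, Murray and Mont\'ufar \cite[Theorem 8]{KMM}. It concerns pyramidal ReLU networks with a wide first layer and all widths at least of order $2^L$. Its two bounds also differ by a factor $L$, and its authors suggest that the lower bound should grow linearly in $L$. Linear growth is known at infinite width as $L\to\infty$ on a fixed data set \cite{XPS,TG1}. Transferring it to finite networks through entrywise concentration \cite{BGW} takes width $\tilde\Omega(N^2L)$.

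\paragraph{Main contributions.}
We determine the dependence on depth in \eqref{eq:old}. Assume that all hidden widths are $\tilde\Omega(L)$. Call layer $k$ wide if $n_k=\tilde\Omega(kN)$ and no earlier layer is extremely narrow. Let $s_k$ and $t_k$ count the consecutive wide layers immediately before and immediately after the matrix $W_k$. Theorem \ref{thm:main} shows that
\begin{equation}\label{eq:new}
\lmin(\bar K^{(L)})\asymp d\Lambda\sum_{k=1}^L\beta_k^{-2}\Big(\min\Big\{1,\frac{t_k}{k}\Big\}+\frac{s_k}{k^3}\Big),
\end{equation}
with constants independent of the depth. The lower bound holds for every such architecture. The upper bound holds when deleting the wide layers leaves a network with at most $N/4$ weights. The formula improves on \eqref{eq:old} even at fixed depth: it also counts the matrix that enters a wide layer, and it is tight for every choice of variances.

Theorem \ref{thm:equal} treats hidden layers of a common width $n$, with unit variances. The eigenvalue has order $Ld\Lambda$ when $n=\tilde\Omega(NL)$, and this width is necessary up to logarithms. If $n$ is smaller than $N$ by a polylogarithmic factor, the eigenvalue is $O(d\Lambda)$, even with a wide first layer. Hence the linear growth suggested in \cite{KMM} fails for some of the architectures considered there.

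Two ingredients may be useful elsewhere.
\begin{itemize}
\item The smallest squared singular values of the feature and backpropagation matrices \emph{add up} along a run of wide layers (Theorem \ref{thm:sv}). The proof carries one trace-exponential potential through the whole run. It does not assume that the forward and backward passes are independent.
\item Deep layers act on the data almost linearly, with explicit errors (Theorem \ref{thm:lin}). This gives low-rank approximations of the Jacobian, and hence upper bounds far below the diagonal entries of the NTK.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, $A\circ B$ for the Hadamard product and $A^{\circ q}$ for Hadamard powers. The constants $c,C>0$ may change from line to line. They depend only on the constants in Assumptions \ref{as:scale} and \ref{as:lip}, and $a\asymp b$ means $cb\le a\le Cb$. The constant $C_0$ is of the same kind, but it is chosen last and sufficiently large. We use Schur's inequality \cite{Schur}: positive semidefinite (p.s.d.) matrices satisfy $\lmin(A\circ B)\ge\lmin(A)\min_iB_{ii}$.

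\paragraph{Kernel expansions.}
For standard Gaussians $g,g'$ with correlation $\rho$, put $\kappa_1(\rho)=2\E\sigma(g)\sigma(g')$ and $\kappa_0(\rho)=2\E\sigma'(g)\sigma'(g')$. Then $\kappa_1'(\rho)=\kappa_0(\rho)=1-\arccos(\rho)/\pi$ \cite{CS}. The arcsine series gives $\kappa_1(\rho)=\sum_q\alpha_q\rho^q$, where $\alpha_0=1/\pi$, $\alpha_1=1/2$, $\alpha_q\asymp q^{-5/2}$ for even $q\ge2$, and the other coefficients vanish. Thus
\begin{equation}\label{eq:tails}
\sum_{q>q_0}\alpha_q\asymp q_0^{-3/2},\qquad\sum_{q>q_0}q\alpha_q\asymp q_0^{-1/2}\qquad(q_0\ge1).
\end{equation}
Both functions are applied to matrices entrywise.

\paragraph{Data distribution and sizes.}
The samples are i.i.d.\ copies of a vector $x$, independent of the weights. The first two assumptions are those of \cite{NMM}.

\begin{assumption}[Scaling]\label{as:scale}
$\E\|x\|\asymp\sqrt d$, $\E\|x\|^2\asymp d$ and $\E\|x-\E x\|^2\ge cd$.
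\end{assumption}
\begin{assumption}[Concentration]\label{as:lip}
Every $1$-Lipschitz function $\varphi$ satisfies $\PP(|\varphi(x)-\E\varphi(x)|>t)\le2e^{-ct^2}$ for all $t>0$.
\end{assumption}
Fix $L\ge2$, $\delta\in(0,1/2)$ and an integer $r\ge2$, and put
\[
\gamma=\log\big(N(n_1+\dots+n_{L-1})/\delta\big).
\]
\begin{assumption}[Sizes]\label{as:size}
(a) $N\ge C_0$ and $d\ge C_0N^{2/r}\log(N/\delta)$. (b) $n_l\ge C_0L\gamma$ for all $l\in[L-1]$.
\end{assumption}
As in \cite{NMM}, one should think of $r$ as a constant, and we do so in \eqref{eq:new} and in informal comments. The choice $r=\lceil\log N\rceil$ is also allowed, and it makes $N^{2/r}$ bounded.

Lemma \ref{lem:data} describes an event of probability $1-\delta/2$ for the data. In all other proofs we fix data in this event. A statement about the weights holds \emph{with overwhelming probability} (w.o.p.) if, for every constant $A$, its constants and $C_0$ can be chosen so that it fails with probability at most $e^{-A\gamma}$. Since $N$, $L$, $1/\delta$ and the hidden widths are at most $e^\gamma$, such statements can be intersected over all samples, layers and neurons.

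\paragraph{Normalization.}
In the proofs, $W_l$ stands for the standard Gaussian matrix $W_l/\beta_l$, and $\cF_l$ is the $\sigma$-field of $W_1,\dots,W_l$. Let $\Sigma_l^i$ be the diagonal $0/1$ matrix of the neurons of layer $l$ that are active on $x_i$. Put $f_0^i=x_i/\|x_i\|$ and $b_L^i=1$, and for $l\in[L-1]$ define
\[
T_l^i=\sqrt{2/n_l}\,\Sigma_l^iW_l^T,\qquad f_l^i=T_l^if_{l-1}^i,\qquad b_l^i=\sqrt{2/n_l}\,\Sigma_l^iW_{l+1}b_{l+1}^i .
\]
Let $F_l,B_l\in\RR^{N\times n_l}$ have rows $f_l^i$ and $b_l^i$. Let $v_l^i=f_l^i/\|f_l^i\|$, and let $\Gamma_l$ be the Gram matrix of $v_l^1,\dots,v_l^N$. Homogeneity and the chain rule give
\begin{equation}\label{eq:decomp}
\bar K^{(L)}=\Lambda\,D_x\Big(\sum_{k=1}^L\beta_k^{-2}\,F_{k-1}F_{k-1}^T\circ B_kB_k^T\Big)D_x,\qquad D_x=\diag(\|x_i\|).
\end{equation}

\section{Limiting NTK at Every Depth}
We begin with the simplest consequence of the main theorem. It closes the gap in \cite[Theorem 3.2]{NMM}.

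\begin{theorem}[Limiting NTK]\label{thm:limit}
Under Assumptions \ref{as:scale}, \ref{as:lip} and \ref{as:size}(a), with probability at least $1-\delta$,
\[
c\,r^{-3/2}Ld\le\lmin(K^{(L)})\le CLd\qquad\text{for all }L\ge2 .
\]
\end{theorem}
\begin{proof}
Fix data as in Lemma \ref{lem:data}, fix $L$, and let all hidden widths equal $n$. For large $n$ every hidden layer is wide in the sense of \eqref{eq:wide} below, so $\omega_k\ge1$ for $k\le L/2$. The proof of Theorem \ref{thm:main} then gives both inequalities for $\bar K^{(L)}/\Lambda$, with probability at least $1/2$ over the weights. Let $n\to\infty$.
\end{proof}
The order $L$ agrees with \cite{XPS,TG1}. Here it holds uniformly in $N$ and $L$. The next section shows how much of it survives at finite width.

\section{NTK Matrix with Any Set of Wide Layers}\label{sec:main}
A layer $k\in[L-1]$ is called \emph{wide} if
\begin{equation}\label{eq:wide}
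n_k\ge C_0r^{3/2}kN\gamma^2\qquad\text{and}\qquad n_l\ge C_0kN^{2/r}\gamma\ \text{ for all }l\in[k-1].
\end{equation}
Let $0=p_0<p_1<\dots<p_m=L$ list the other layers, including the input and the output. For $p_{j-1}<k\le p_j$, define
\[
s_k=k-1-p_{j-1},\qquad t_k=p_j-k,\qquad\omega_k=\min\Big\{1,\frac{t_k}k\Big\}+\frac{s_k}{k^3}.
\]
Finally, let $P=\sum_{j=1}^mn_{p_{j-1}}n_{p_j}$, where $n_0$ is replaced by $1$ if layer $1$ is wide. Thus $P$ is at most the number of weights of the network formed by the layers that are not wide.

\begin{theorem}[Depth-uniform scaling of the NTK eigenvalue]\label{thm:main}
Let Assumptions \ref{as:scale}--\ref{as:size} hold, and let $\beta_1,\dots,\beta_L>0$ be arbitrary. With probability at least $1-\delta$,
\begin{equation}\label{eq:lower}
c\,r^{-3/2}d\Lambda\sum_{k=1}^L\beta_k^{-2}\omega_k+c\Lambda\beta_1^{-2}\lmin(XX^T)\le\lmin(\bar K^{(L)})\le Cd\Lambda\sum_{k=1}^L\beta_k^{-2},
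\end{equation}
where $X$ has rows $x_i$. If $P\le N/4$, then on the same event
\begin{equation}\label{eq:upper}
\lmin(\bar K^{(L)})\le Cd\Lambda\sum_{k=1}^L\beta_k^{-2}\omega_k .
\end{equation}
\end{theorem}

To compare with \cite[Theorem 4.1]{NMM}, fix $L$ and $r$, and let the widths and $1/\delta$ be polynomial in $N$. The first condition in \eqref{eq:wide} is then the condition $n_k=\Omega(N\log^2N)$ of that theorem. The second is weaker than what its probability estimate needs. Since $\omega_{k+1}\ge(k+1)^{-3}$ for a wide layer $k$, \eqref{eq:lower} recovers that theorem in this range.

The position of a wide layer matters once the depth grows. Suppose that layer $k$ is the only wide layer and that $P\le N/4$. For large $r$, this is compatible with depths up to $N^{1/3-\epsilon}$. Then
\[
\lmin(\bar K^{(L)})\asymp\frac{d\Lambda}{k}\quad\text{if all }\beta_l=1,\qquad
\lmin(\bar K^{(L)})\asymp\frac{n_{k-1}}{k}+\frac{n_k}{k^3}\quad\text{if }\beta_l^2=\frac2{n_{l-1}}.
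\]
The second case is He's initialization. If all hidden layers are wide, then $P=1$ and $\sum_k\omega_k\asymp L$.

The next theorem shows, among other things, that the factor $k$ in the first condition of \eqref{eq:wide} cannot be replaced by a smaller power of $k$. It is proved in Appendix \ref{app:equal}.

\begin{theorem}[Common width]\label{thm:equal}
Let Assumptions \ref{as:scale}--\ref{as:size} hold, let all $\beta_l=1$, and let $n_1\ge n_2=\dots=n_{L-1}=n$ with $L\ge3$. Put $\lambda_*=\lmin(\bar K^{(L)})/(d\Lambda)$ and $\tau=1+\sqrt{nL\gamma/N}$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\lambda_*\ge c\,r^{-3/2}\min\{L,\lfloor n/(C_0r^{3/2}N\gamma^2)\rfloor\}$;
\item[(b)] $\lambda_*\le C\tau\log(2+L/\tau)$;
\item[(c)] $\lambda_*\le C$ if $n\le N/(C_0\gamma^{3/2})$;
\item[(d)] $\rank\bar K^{(L)}\le C\gamma^3n(n+d)$ if $n_1=n$.
\end{enumerate}
\end{theorem}

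By (a) and (b), $\lambda_*\asymp L$ when $n\ge C_0r^{3/2}NL\gamma^2$, whereas $\lambda_*=o(L)$ when $L\to\infty$ and $n=o(NL/\gamma)$. By (c) and \eqref{eq:lower}, a wide first layer followed by layers of width at most $N/(C_0\gamma^{3/2})$ gives $\lambda_*\asymp1$. For instance, take uniform spherical data, $r=5$, $n_1=N^2$, $d=n=\lceil\sqrt N\rceil$ and $L=\lfloor\frac14\log_2N\rfloor$. This architecture is covered by \cite[Theorem 8]{KMM}. Its depth tends to infinity while $\lambda_*$ stays bounded.

Part (d) shows that counting parameters is misleading at large depth. If $d=n\approx N^{1/2-\epsilon}$ and $L\approx N^{1/2-2\epsilon}$, then the network has about $N^{3/2-4\epsilon}$ weights and its NTK is singular.

\subsection{Proof of Theorem \ref{thm:main}}
By Lemmas \ref{lem:data} and \ref{lem:geom}, we have $\|x_i\|^2\asymp d$, and w.o.p.\ all rows of all $F_l$ and $B_l$ have norms in $[1/2,2]$. Schur's inequality and Theorem \ref{thm:sv} give
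\[
\lmin(F_{k-1}F_{k-1}^T\circ B_kB_k^T)\ge\tfrac14\max\{\lmin(F_{k-1}F_{k-1}^T),\lmin(B_kB_k^T)\}\ge c\,r^{-3/2}\omega_k .
\]
The term $k=1$ of \eqref{eq:decomp} equals $\Lambda\beta_1^{-2}XX^T\circ B_1B_1^T$, so its smallest eigenvalue is also at least $\Lambda\beta_1^{-2}\lmin(XX^T)/4$. Summing over $k$ proves the lower bound. All our upper bounds come from the following observation.

\begin{lemma}\label{lem:lowrank}
On the event above, suppose that vectors $\hat f_{k-1}^i,\hat b_k^i$ satisfy
\[
\|f_{k-1}^i-\hat f_{k-1}^i\|^2+\|b_k^i-\hat b_k^i\|^2\le\epsilon_k\le C\qquad(i\in[N],\ k\in[L]).
\]
If the matrix $\hat J$ with rows $(\beta_k^{-1}\hat f_{k-1}^i\otimes\hat b_k^i)_{k\in[L]}$ has rank at most $N/2$, then $\lmin(\bar K^{(L)})\le Cd\Lambda\sum_k\beta_k^{-2}\epsilon_k$.
\end{lemma}
\begin{proof}
Define $J$ in the same way without hats. Then $\bar K^{(L)}=\Lambda D_xJJ^TD_x$ and $\|J-\hat J\|_F^2\le CN\sum_k\beta_k^{-2}\epsilon_k$. Averaging $\|J^Tu\|^2=\|(J-\hat J)^Tu\|^2$ over an orthonormal basis of $\ker\hat J^T$ gives $\lmin(JJ^T)\le2\|J-\hat J\|_F^2/N$.
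\end{proof}

The choice $\hat J=0$ gives the upper bound in \eqref{eq:lower}. For \eqref{eq:upper}, let $a=p_{j-1}<k\le p_j=p$. With $\nu_i$ and $Q_{k,p}$ from Section \ref{sec:lin}, choose
\[
\hat f_{k-1}^i=\begin{cases}T_{k-1}^1\cdots T_{a+1}^1f_a^i,&s_k<k/2,\\ \nu_if_{k-1}^1,&s_k\ge k/2,\end{cases}
\qquad
\hat b_k^i=\begin{cases}Q_{k,p}b_p^i,&t_k<k,\\0,&t_k\ge k.\end{cases}
\]
By Theorem \ref{thm:lin}, the squared errors are at most $Cs_k/k^3$ and $C\min\{1,t_k/k\}$. We may therefore take $\epsilon_k=C\omega_k$.

The linear maps in these formulas do not depend on $i$. Hence every column of $\hat J$ in a block $k\in(a,p]$ is a linear combination of the columns of the matrix with rows $(f_a^i,\nu_i)\otimes b_p^i$. That matrix has at most $2n_an_p$ columns. If $a=0$ and layer $1$ is wide, then $\hat b_1^i=0$, and $s_k=k-1\ge k/2$ for $2\le k\le p$. In that case the $n_p$ columns of the matrix with rows $\nu_ib_p^i$ suffice. Thus $\rank\hat J\le2P\le N/2$, and Lemma \ref{lem:lowrank} applies.\qed

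\section{Smallest Singular Values of Feature and Backpropagation Matrices}\label{sec:sv}
\begin{theorem}[Accumulation along wide layers]\label{thm:sv}
W.o.p., for every $k\in[L]$,
\[
\lmin(F_{k-1}F_{k-1}^T)\ge c\,r^{-3/2}\frac{s_k}{k^3},\qquad\lmin(B_kB_k^T)\ge c\,r^{-1/2}\min\Big\{1,\frac{t_k}k\Big\}.
\]
\end{theorem}

At depth $k$ the angles between the samples have order $1/k$. We show that a wide layer at this depth adds about $k^{-3}I$ to the first Gram matrix and $k^{-1}I$ to the second. To keep these gains from one layer to the next, we use the potential
\[
\Phi(M)=\tr e^{-M}.
\]
It is convex and decreasing on symmetric matrices. The next three lemmas are proved in Appendix \ref{app:sv}.

\begin{lemma}[One step]\label{lem:pot}
(a) Let $Y_j$ be independent p.s.d.\ matrices with $\E Y_j^2\preceq\rho\,\E Y_j$. For every fixed symmetric $A$ and $\lambda>0$,
\[
\E\,\Phi\Big(A+\lambda\sum_jY_j\Big)\le\Phi\Big(A+\lambda(1-\lambda\rho)\sum_j\E Y_j\Big).
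\]
(b) If $M,H$ are p.s.d.\ and $H_{ii}\ge h>0$ for all $i$, then $\Phi(M\circ H)\le\Phi(hM)$.
\end{lemma}

\begin{lemma}[Many steps]\label{lem:acc}
Let $M_0,\dots,M_R$ be random p.s.d.\ matrices of size at most $N$, and let $\cE_0,\dots,\cE_R$ be events. Let $\mu,\lambda_0,h_1,\dots,h_R$ be positive numbers such that $h_j\cdots h_R\in[c_1,2]$ for all $j$, where $0<c_1\le1$. Suppose that
\begin{equation}\label{eq:step}
\E[\ind_{\cE_j}\Phi(\lambda M_j)]\le e^{-\lambda\mu}\,\E[\ind_{\cE_{j-1}}\Phi(\lambda h_jM_{j-1})]\qquad(j\in[R],\ 0<\lambda\le2\lambda_0).
\end{equation}
Then $\PP(\cE_R\cap\{\lmin(M_R)\le c_1R\mu/2\})\le Ne^{-c_1\lambda_0R\mu/2}$.
\end{lemma}

\begin{lemma}[Hadamard powers]\label{lem:had}
Suppose that layer $l$ is wide and that the estimate of Lemma \ref{lem:geom}(b) holds at layer $l-1$. Then $\Gamma_{l-1}^{\circ q}\succeq I/4$ for all integers $q\ge q_0$, where $q_0\asymp rl^2$ is an integer.
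\end{lemma}

\paragraph{Proof of Theorem \ref{thm:sv}: feature matrices.}
Assume $s_k\ge1$ and put $R=\lceil s_k/2\rceil$. The layers $l\in[k-R,k-1]$ are wide and satisfy $l\ge k/2$. For a p.s.d.\ matrix $G$, let $S(G)$ be the Schur complement of its first diagonal entry:
\[
u^TS(G)u=\min_{t\in\RR}\,(t,u)^TG\,(t,u),\qquad u\in\RR^{N-1}.
\]
The map $S$ is monotone and superadditive. We track $S_l=S(F_lF_l^T)$, the Gram matrix of the components of $f_l^2,\dots,f_l^N$ orthogonal to $f_l^1$.

Fix a layer $l$ in this range and condition on $\cF_{l-1}$. Assume that the bounds of Lemma \ref{lem:geom} on feature norms and angles hold at layer $l-1$. For a standard Gaussian vector $w$, put
\[
z_1=\sigma(w^Tf_{l-1}^1),\qquad\tilde z_i=\|f_{l-1}^i\|\Big(\sigma(w^Tv_{l-1}^i)-\kappa_1\big((\Gamma_{l-1})_{i1}\big)\sigma(w^Tv_{l-1}^1)\Big)\quad(i\ge2).
\]
Thus $\tilde z_i$ is the residual of $\sigma(w^Tf_{l-1}^i)$ after projection onto $z_1$ in $L^2$. Consequently
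\[
\E\tilde z_iz_1=0,\qquad2\E\tilde z\tilde z^T=S\big(D\kappa_1(\Gamma_{l-1})D\big),\qquad D=\diag(\|f_{l-1}^i\|).
\]
Since $\|v_{l-1}^i-v_{l-1}^1\|\le C/k$, each $\tilde z_i$ has sub-Gaussian norm at most $C/k$.

\emph{The mean.} Let $a$ be the first column of $\Gamma_{l-1}$, and write $\Gamma_{l-1}=aa^T+\hat S$. Then $\hat S\succeq0$ and $D\hat SD=0\oplus S_{l-1}$. The binomial expansion gives $\Gamma_{l-1}^{\circ q}\succeq q(aa^T)^{\circ(q-1)}\circ\hat S$. Use this for $1\le q\le q_0$, and use Lemma \ref{lem:had} and \eqref{eq:tails} for $q>q_0$. We obtain
\[
\kappa_1(\Gamma_{l-1})\succeq H\circ\hat S+c\,r^{-3/2}k^{-3}I,\qquad H=\sum_{q=1}^{q_0}q\alpha_q(aa^T)^{\circ(q-1)}\succeq0 .
\]
Here $H_{ii}\ge\alpha_1=1/2$, and also $H_{ii}\ge\kappa_0(a_i^2)-Cq_0^{-1/2}\ge1-C/k$. Hence $H_{ii}\ge e^{-C/k}$. Let $H'$ be $H$ without its first row and column. For $\mu=c\,r^{-3/2}k^{-3}$ with a small constant $c$,
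\begin{equation}\label{eq:fmean}
2\E\tilde z\tilde z^T\succeq H'\circ S_{l-1}+5\mu I .
\end{equation}

\emph{The fluctuations.} The columns of $W_l$ give independent copies $(z_1^{(j)},\tilde z^{(j)})$, $j\in[n_l]$. Subtracting a multiple of $f_l^1$ from $f_l^i$ does not change $S_l$, so
\[
S_l=\frac2{n_l}\sum_j\tilde z^{(j)}\tilde z^{(j)T}-\varepsilon\varepsilon^T,\qquad\varepsilon=\frac{2}{n_l\|f_l^1\|}\sum_jz_1^{(j)}\tilde z^{(j)} .
\]
Bernstein's inequality in each coordinate and \eqref{eq:wide} give, w.o.p.,
\begin{equation}\label{eq:eps}
\|\varepsilon\|^2\le CN\gamma/(n_lk^2)\le\mu .
\end{equation}
The variable $\|\tilde z\|^2$ has sub-exponential norm at most $CN/k^2$. Let $Y_j$ equal $\frac2{n_l}\tilde z^{(j)}\tilde z^{(j)T}$ if $\|\tilde z^{(j)}\|^2\le CN\gamma/k^2$, and $0$ otherwise. For large $C$, this truncation changes the left side of \eqref{eq:fmean} by at most $Nk^{-2}e^{-\gamma}\le1/(n_lk^2)\le\mu$ in norm. Therefore
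\[
\sum_j\E Y_j\succeq H'\circ S_{l-1}+4\mu I,\qquad\E Y_j^2\preceq\rho\,\E Y_j,\qquad\rho=\frac{CN\gamma}{n_lk^2}.
\]

Let $\cE_l\in\cF_l$ be the event that the feature norm and angle bounds hold up to layer $l$, and that \eqref{eq:eps} holds in the layers of our range up to $l$. On $\cE_l$ we have $S_l\succeq\sum_jY_j-\mu I$. If $\lambda\rho\le1/(2R)$, the two parts of Lemma \ref{lem:pot} give
\[
\E[\ind_{\cE_l}\Phi(\lambda S_l)\mid\cF_{l-1}]\le\ind_{\cE_{l-1}}e^{-\lambda\mu}\,\Phi(\lambda e^{-C/R}S_{l-1}).
\]
By \eqref{eq:wide}, this yields \eqref{eq:step} with $\lambda_0=cC_0\gamma/(R\mu)$. Lemma \ref{lem:acc} shows that $\lmin(S_{k-1})\ge cR\mu$ w.o.p. In other words, $\|F_{k-1}^Tu\|^2\ge cR\mu\sum_{i\ne1}u_i^2$ for all $u$. Repeat the argument with sample $2$ in place of sample $1$, and average the two inequalities. This proves the first bound.\qed

\medskip
Let $\Pi_l$ be the orthogonal projection onto the row space of $F_l$. Let $\phi_{l,j}\in\{0,1\}^N$ indicate the samples on which neuron $j$ of layer $l$ is active. The next lemma uses the bound just proved, and its proof is also in Appendix \ref{app:sv}.

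\begin{lemma}[Leverage and activation patterns]\label{lem:lev}
W.o.p., every wide layer $l$ satisfies
\[
\max_j(\Pi_l)_{jj}\le\frac14,\qquad\frac1{n_l}\sum_j\phi_{l,j}\phi_{l,j}^T\succeq\frac{c}{\sqrt r\,l}\,I .
\]
\end{lemma}

\paragraph{Proof of Theorem \ref{thm:sv}: backpropagation matrices.}
Assume $t_k\ge1$ and put $R=\min\{t_k,k\}$. The layers $l\in[k,k+R-1]$ are wide and satisfy $l\le2k$. Put $M_l=B_lB_l^T$, and let $\mu=c\,r^{-1/2}/k$ with a small constant $c$.

\emph{Conditioning on the forward pass.} Take independent standard Gaussian matrices $W_l',\tilde W_l$, and generate the weights successively as
\[
W_{l+1}=\Pi_lW_{l+1}'+(I-\Pi_l)\tilde W_{l+1}.
\]
Each of these matrices is standard Gaussian given the earlier ones, so the law of the network is unchanged. All pre-activations are measurable with respect to the $\sigma$-field $\mathcal H$ of $W_1',\dots,W_L'$. The matrix $B_l$ is measurable with respect to the $\sigma$-field $\mathcal G_l$ generated by $\mathcal H$ and $\tilde W_{l+1},\dots,\tilde W_L$.

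Put $\chi_l^i=\frac2{n_l}\tr\Sigma_l^i$. We condition on $\mathcal H$ and assume the following, which holds w.o.p.\ by Lemmas \ref{lem:lev}, \ref{lem:prod} and \ref{lem:mis}. The conclusions of Lemma \ref{lem:lev} hold. For each $i$, all products of consecutive $\chi_l^i$ lie in $[e^{-0.01},e^{0.01}]$. Finally, $|\chi_l^i-\chi_l^1|\le C/l$.

Fix $l$ in our range and condition on $\mathcal G_{l+1}$. Let $w_j,m_j,\tilde w_j$ be the $j$-th rows of $W_{l+1}$, $\Pi_lW_{l+1}'$ and $\tilde W_{l+1}$, written as columns. With $A_j=\diag(\phi_{l,j})B_{l+1}$,
\[
M_l=\frac2{n_l}\sum_jA_jw_jw_j^TA_j^T,\qquad A_jA_j^T=M_{l+1}\circ\phi_{l,j}\phi_{l,j}^T .
\]
Let $\mathcal D_l\in\mathcal G_{l+1}$ be the event that all rows of $B_{l+1}$ have norms in $[1/2,2]$ and that $\|A_jm_j\|^2\le CN\gamma$ for all $j$. This event holds w.o.p. Indeed, the coordinates of $A_jw_j$ are entries of $\sqrt{n_l/2}\,B_l$, so they are $O(\sqrt\gamma)$ by Lemma \ref{lem:geom}(a). The coordinates of $A_j(w_j-m_j)$ are conditionally centered Gaussians with variances at most $\max_i\|b_{l+1}^i\|^2$.

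\emph{Comparison with independent rows.} The vectors $w_j$ are conditionally dependent, but the matrices
\[
Y_j=\frac2{n_l}A_j(m_j+\tilde w_j)(m_j+\tilde w_j)^TA_j^T
\]
are independent. The matrix $\Pi_l\tilde W_{l+1}$ is independent of $(I-\Pi_l)\tilde W_{l+1}$, and its $j$-th row has covariance $(\Pi_l)_{jj}I$. Averaging over it gives
\[
\E\Big[\sum_jY_j\,\Big|\,(I-\Pi_l)\tilde W_{l+1}\Big]=M_l+\Delta,\qquad\Delta=\frac2{n_l}\sum_j(\Pi_l)_{jj}A_jA_j^T .
\]
By Jensen's inequality, $\E\Phi(\lambda M_l)\le\E\Phi(-\lambda\Delta+\lambda\sum_jY_j)$.

A Gaussian variable $\zeta$ with any mean satisfies $\E\zeta^4\le3(\E\zeta^2)^2$. By Cauchy--Schwarz, a Gaussian vector $z$ therefore satisfies $\E[\|z\|^2zz^T]\preceq3\E\|z\|^2\,\E zz^T$. On $\mathcal D_l$ this gives $\E Y_j^2\preceq\rho\,\E Y_j$ with $\rho=CN\gamma/n_l$. Also $\E Y_j\succeq\frac2{n_l}A_jA_j^T$. If $\lambda\rho\le1/(4R)$, Lemma \ref{lem:pot}(a) gives, on $\mathcal D_l$,
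\begin{equation}\label{eq:bstep}
\E[\Phi(\lambda M_l)\mid\mathcal G_{l+1}]\le\Phi(\lambda M_{l+1}\circ H_l),\qquad H_l=\frac2{n_l}\sum_j\Big(1-\frac1{4R}-(\Pi_l)_{jj}\Big)\phi_{l,j}\phi_{l,j}^T .
\end{equation}

\emph{Accumulation.} By Lemma \ref{lem:lev}, the brackets in $H_l$ are at least $1/2$, and $H_l\succeq4\mu I$. Since $\tr\Pi_l\le N$ and $2N/n_l+4\mu\le1/(5k)$,
\[
(H_l-4\mu I)_{ii}\ge\Big(1-\frac1{4R}\Big)\chi_l^i-\frac{2N}{n_l}-4\mu\ge\Big(1-\frac1{2R}\Big)\chi_l^i\ge e^{-C/R}\chi_l^1=:h_l .
\]
On $\mathcal D_l$ we also have $M_{l+1}\circ4\mu I\succeq\mu I$. By Lemma \ref{lem:pot}(b), the right side of \eqref{eq:bstep} is at most $e^{-\lambda\mu}\Phi(\lambda h_lM_{l+1})$.

The numbers $h_l$ are fixed given $\mathcal H$, and their products over subintervals of our range lie in $[c,2]$. Apply Lemma \ref{lem:acc} conditionally on $\mathcal H$ to the sequence $M_{k+R},\dots,M_k$. The event attached to $M_l$ is $\mathcal D_l\cap\dots\cap\mathcal D_{k+R-1}$. By \eqref{eq:wide} we may take $\lambda_0=cC_0\gamma/(R\mu)$. Hence $\lmin(M_k)\ge cR\mu$ w.o.p.\qed

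\section{Linear Approximation of Feature Maps}\label{sec:lin}
We now replace the activation patterns of every sample by those of $x_1$ in a range of layers. For $k\le p\le L$, define
\[
Q_{k,p}=\prod_{l=k}^{p-1}\sqrt{2/n_l}\,\Sigma_l^1W_{l+1},\qquad\nu_i=\frac{\|f_{L-1}^i\|}{\|f_{L-1}^1\|}.
\]
The factors are ordered from left to right, and empty products are identities. Both results of this section are proved in Appendix \ref{app:lin}.

\begin{theorem}[Linearization errors]\label{thm:lin}
W.o.p., for all $i\in[N]$ and $1\le k\le p\le\min\{2k,L\}$,
\begin{align}
\|f_{k-1}^i-\nu_if_{k-1}^1\|^2&\le C/k^2,\label{eq:lin0}\\
\|f_{p-1}^i-T_{p-1}^1\cdots T_k^1f_{k-1}^i\|^2&\le C(p-k)/k^3,\label{eq:linf}\\
\|b_k^i-Q_{k,p}b_p^i\|^2&\le C(p-k)/k.\label{eq:linb}
\end{align}
\end{theorem}

A product of $q$ layers of width $n$ has approximate rank $\tilde O(n/q)$. This is the reason why linear growth requires width $NL$.

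\begin{lemma}[Approximate rank]\label{lem:rank}
Let $j,q\ge2$, $j+q\le L-1$ and $n_j=\dots=n_{j+q}=n$. W.o.p.\ there is a matrix $\hat Q_j$ of rank at most $Cn\gamma/q$ such that $\|Q_{k,j}(Q_{j,j+q}-\hat Q_j)\|\le1/L$ for all $k\in[j]$.
\end{lemma}

\section{Further Related Work}
At fixed depth, a nearly linear number of parameters suffices for a lower bound in two-layer networks \cite{MZ} and in deep smooth networks \cite{BAM}. Theorem \ref{thm:equal}(d) shows that no such statement holds for ReLU networks uniformly in the depth. Hanin and Nica \cite{HN} showed that the diagonal of the NTK stops concentrating when the depth is proportional to the width, which explains Assumption \ref{as:size}(b). Concentration of the NTK with explicit depth is studied in \cite{BGW,TG2}.

Several of our tools have earlier sources. The decomposition \eqref{eq:decomp} with Schur's inequality is used in \cite{NMM}, and so is the idea of centering before taking Hadamard powers. The decay of angles like $1/k$ appears in \cite{HDR} at infinite width. It is proved by martingale methods at finite width in \cite{BGW}, and Lemma \ref{lem:geom}(b) is a version with relative error. Conditioning Gaussian weights on the forward pass is standard, see \cite{Yang}. Lemma \ref{lem:pot}(a) is an instance of Tropp's matrix Laplace method \cite{Tropp}, and Lemma \ref{lem:pot}(b) rests on a majorization result of Bapat and Sunder \cite{BS}. The determinant computation in Lemma \ref{lem:rank} follows the classical calculation of Lyapunov exponents \cite{Newman}. That many deep neurons are always active or always inactive was observed in \cite{Bal}.

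\section{Conclusions and Open Problems}
We have found the order of the smallest NTK eigenvalue, uniformly in the depth, for ReLU networks that owe their over-parameterization to wide layers. For a common width $n$, we have located the threshold $n=\tilde\Theta(NL)$ for linear growth in the depth. Two ranges remain open. For $N\ll n\ll NL$, Theorem \ref{thm:equal} only places $\lambda_*$ between $n/N$ and $\sqrt{nL/N}$, up to logarithms. For $\sqrt N\ll n\ll N$ without a wide layer, we prove $\lambda_*\le C$ but no lower bound. We also do not claim that the logarithmic factors in \eqref{eq:wide} or the power of $r$ are optimal.

\appendix
\section{Basic Estimates}
\begin{lemma}[Data]\label{lem:data}
There is a number $\bar u_0\in[c,1]$ such that, with probability at least $1-\delta/2$, all $i\ne j$ satisfy $\|x_i\|^2\asymp d$ and $|1-(\Gamma_0)_{ij}-\bar u_0|\le C\sqrt{\log(N/\delta)/d}$.
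\end{lemma}
\begin{proof}
Put $m=\E\|x\|$, $\bar x=\E x$ and $t=\sqrt{\log(N/\delta)}$. Assumption \ref{as:lip} and a union bound give $\|x_i\|=m+O(t)$ for all $i$. Conditioning on $x_j$ in the first term, they also give
\[
\langle x_i,x_j\rangle-\|\bar x\|^2=\langle x_i-\bar x,x_j\rangle+\langle\bar x,x_j-\bar x\rangle=O(t\sqrt d).
\]
Take $\bar u_0=1-\|\bar x\|^2/m^2$. Since $\operatorname{Var}\|x\|\le C$, we have $m^2-\|\bar x\|^2=\E\|x-\bar x\|^2-\operatorname{Var}\|x\|\ge cd$.
\end{proof}

Define $\psi(u)=1-\kappa_1(1-u)$ on $[0,2]$, and $\bar u_l=\psi(\bar u_{l-1})$. We have $\psi(0)=0$, $\psi(2)=1$ and $\psi'(u)=1-\arccos(1-u)/\pi$. Thus $\psi$ is increasing and concave, $u/2\le\psi(u)\le u$, and $u-\psi(u)\asymp u^{3/2}$. It follows that $\psi(u)^{-1/2}-u^{-1/2}\asymp1$, and so
\begin{equation}\label{eq:orbit}
\bar u_l\asymp(l+1)^{-2},\qquad\bar u_l\le1 .
\end{equation}

Call an $\cF_l$-measurable variable $\chi_l$ an \emph{admissible factor} if, given $\cF_{l-1}$, it is an average of $n_l$ i.i.d.\ variables with mean $1$ and sub-exponential norm at most $C$. Let $h,h'$ be $\cF_{l-1}$-measurable vectors, and put $y(h)=\sqrt{2/n_l}\,\sigma(W_l^Th)$. We use three admissible factors:
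\begin{equation}\label{eq:factors}
\frac{\|T_l^ih\|^2}{\|h\|^2},\qquad\frac2{n_l}\tr\Sigma_l^i,\qquad\frac{\|y(h)-y(h')\|^2}{\E[\|y(h)-y(h')\|^2\mid\cF_{l-1}]} .
\end{equation}
A factor is defined as $1$ if its denominator or a feature vector of layer $l-1$ vanishes. The first two have mean $1$ because the columns of $W_l$ are symmetric. For the third, let $1-u$ be the cosine of the angle between $h$ and $h'$. Its denominator satisfies
\begin{equation}\label{eq:contract}
\tfrac12\|h-h'\|^2\le(\|h\|-\|h'\|)^2+2\|h\|\|h'\|\psi(u)\le\|h-h'\|^2 .
\end{equation}
It is therefore admissible because $\sigma$ is $1$-Lipschitz.

\begin{lemma}[Products]\label{lem:prod}
Let $\chi_l$ be admissible factors. W.o.p., every interval $I$ of hidden layers satisfies
\[
\Big|\sum_{l\in I}\log\chi_l\Big|\le C\Big(\gamma\sum_{l\in I}1/n_l\Big)^{1/2}\le0.01 .
\]
\end{lemma}
\begin{proof}
Put $V=\sum_{l\in I}1/n_l$, so that $\gamma V\le1/C_0$. For $|t|\le cn_l$ we have $\E[e^{t(\chi_l-1)}\mid\cF_{l-1}]\le e^{Ct^2/n_l}$. The values $t=\pm\sqrt{\gamma/V}$ are allowed, since $\sqrt{\gamma/V}\le\sqrt{\gamma n_l}$. The tower property and Markov's inequality give $|\sum_{l\in I}(\chi_l-1)|\le C\sqrt{\gamma V}$ w.o.p. Applied to single layers, this also gives $\log\chi_l=\chi_l-1+O(\gamma/n_l)$. Sum over $l\in I$ and use $\gamma V\le\sqrt{\gamma V}$.
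\end{proof}

\paragraph{Duality.}
The following device turns backward estimates into forward ones. Let $k<L$, let $A\in\RR^{n_k\times n_{L-1}}$ be $\cF_{L-1}$-measurable, and let $g\in\RR^{n_k}$ be an independent standard Gaussian vector. The matrices $A$ and $A^T$ have the same nonzero singular values, so
\begin{equation}\label{eq:dual}
\|AW_L\|\text{ and }\|A^Tg\|\text{ have the same law.}
\end{equation}
We regard $g$ as the outgoing weights of an extra neuron in layer $k-1$ that vanishes on all samples. If $e$ is the coordinate vector of that neuron, then $\sqrt{2/n_k}\,\Sigma_k^ig=T_k^ie$ for every $i$. The features and activation patterns are unchanged.

\begin{lemma}[Norms and angles]\label{lem:geom}
W.o.p.\ the following hold for all layers and all $i\ne j$.
\begin{enumerate}
\item[(a)] $\|f_l^i\|$ and $\|b_l^i\|$ lie in $[1/2,2]$, and $\|b_l^i\|_\infty\le C\sqrt{\gamma/n_l}$.
\item[(b)] $\displaystyle\Big|\log\frac{1-(\Gamma_l)_{ij}}{\bar u_l}\Big|\le C\sqrt{\frac{\log(N/\delta)}d}+C\Big(\gamma\sum_{q=1}^l\frac1{n_q}\Big)^{1/2}$. In particular, $\|v_l^i-v_l^j\|\le C/(l+1)$.
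\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma \ref{lem:prod} to the first factor in \eqref{eq:factors}. For any $\cF_{a}$-measurable vector $h$, w.o.p.\ every product $T_l^i\cdots T_{a+1}^i$ changes the norm of $h$ by a factor in $[1/2,2]$. This bounds $\|f_l^i\|$, and shows inductively that no feature vector vanishes. For $l<L$,
\[
b_l^i=\sqrt{2/n_l}\,\Sigma_l^i\,(T_{L-1}^i\cdots T_{l+1}^i)^TW_L .
\]
By \eqref{eq:dual}, $\|b_l^i\|$ has the law of $\|T_{L-1}^i\cdots T_l^ie\|$, so the same bound applies. Moreover, w.o.p.\ each column of $T_{L-1}^i\cdots T_{l+1}^i$ has norm at most $2$. A Gaussian tail bound over $W_L$ then controls $\|b_l^i\|_\infty$.

(b) Put $u_l=1-(\Gamma_l)_{ij}$, $y=y(v_{l-1}^i)$ and $y'=y(v_{l-1}^j)$. Then
\[
u_l=\frac{\|y-y'\|^2-(\|y\|-\|y'\|)^2}{2\|y\|\|y'\|}.
\]
The variables $\|y\|^2$, $\|y'\|^2$ and $\chi_l=\|y-y'\|^2/(2\psi(u_{l-1}))$ are admissible factors. Given $\cF_{l-1}$, the difference $\|y\|^2-\|y'\|^2$ is an average of $n_l$ independent centered variables of sub-exponential norm at most $C\sqrt{u_{l-1}}$. By Bernstein's inequality, $(\|y\|-\|y'\|)^2\le Cu_{l-1}\gamma/n_l$ w.o.p. Hence
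\[
\log u_l=\log\psi(u_{l-1})+\zeta_l,\qquad\zeta_l=\log\chi_l-\log\|y\|-\log\|y'\|+O(\gamma/n_l).
\]
By Lemma \ref{lem:prod}, the sum of the $\zeta_q$ over any subinterval of $[l]$ is at most $C(\gamma\sum_{q\le l}1/n_q)^{1/2}$ in absolute value.

Let $\epsilon_l=\log(u_l/\bar u_l)$. Concavity gives $0\le u\psi'(u)/\psi(u)\le1$. Therefore $\epsilon_l=\vartheta_l\epsilon_{l-1}+\zeta_l$ for some $\vartheta_l\in[0,1]$, and
\[
\epsilon_l=\vartheta_1\cdots\vartheta_l\,\epsilon_0+\sum_{q=1}^l\vartheta_{q+1}\cdots\vartheta_l\,\zeta_q .
\]
The coefficients of $\zeta_q$ lie in $[0,1]$ and are nondecreasing in $q$. Summation by parts gives $|\epsilon_l|\le|\epsilon_0|+\max_a|\sum_{q=a}^l\zeta_q|$. Now use Lemma \ref{lem:data} and \eqref{eq:orbit}.
\end{proof}

Call a neuron \emph{unstable} if it is active on some samples and inactive on others. Let $U_l$ be the number of unstable neurons in layer $l$.

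\begin{lemma}[Differing patterns]\label{lem:mis}
Let $l\in[L-1]$, and let $h$ be an $\cF_{l-1}$-measurable vector. W.o.p., for all $i$,
\[
\|(T_l^i-T_l^1)h\|^2\le C\|h\|^2/l,\qquad\|\Sigma_l^i-\Sigma_l^1\|_F^2\le Cn_l/l,\qquad U_l\le Cn_l\sqrt\gamma/l .
\]
\end{lemma}
\begin{proof}
Condition on $\cF_{l-1}$, and assume the angle bounds at layer $l-1$. A column $w$ of $W_l$ separates $v_{l-1}^i$ from $v_{l-1}^1$ with probability $p\le C/l$. Let $\ind$ be the indicator of this event. Let $Z$ be the squared norm of the projection of $w$ onto the span of $v_{l-1}^1,v_{l-1}^i,h$. Then $\langle w,h\rangle^2\le Z\|h\|^2$, and $Z$ is chi-square with at most three degrees of freedom. The event depends only on the direction of the projection, so it is independent of $Z$. Hence $\E e^{Z\ind/4}$ and $\E e^{\ind}$ are at most $1+2p$. By Markov's inequality, the sums of $Z\ind$ and of $\ind$ over the columns are w.o.p.\ at most $C(pn_l+\gamma)\le Cn_l/l$. This proves the first two bounds.

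Gaussian tail bounds give, w.o.p., for all columns $w$ and all $i$,
\begin{equation}\label{eq:sup}
|\langle w,v_{l-1}^1\rangle|\le C\sqrt\gamma,\qquad|\langle w,v_{l-1}^i-v_{l-1}^1\rangle|\le C\sqrt\gamma/l .
\end{equation}
An unstable neuron then has $|\langle w,v_{l-1}^1\rangle|\le C\sqrt\gamma/l$. The number of such columns is binomial with mean at most $Cn_l\sqrt\gamma/l$. Chernoff's bound finishes the proof.
\end{proof}

\section{Deferred Proofs from Section \ref{sec:main}}\label{app:equal}
\paragraph{Proof of Theorem \ref{thm:equal}.}
(a) The first $m=\min\{L-1,\lfloor n/(C_0r^{3/2}N\gamma^2)\rfloor\}$ layers satisfy both conditions in \eqref{eq:wide}. Hence $t_k\ge k$ for $k\le(m+1)/2$, and $\sum_k\omega_k\ge m/2$. Apply \eqref{eq:lower}.

(b) Let $q=\lceil C_1\tau\rceil$ for a large constant $C_1$. In Lemma \ref{lem:lowrank}, take $\hat f_{k-1}^i=\nu_if_{k-1}^1$ for every $k$. If $k<2q$ or $k>L-2q$, take $\hat b_k^i=0$, so that $\epsilon_k\le C$. Otherwise, let $j$ be the least multiple of $q$ with $j\ge k$, and take
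\[
\hat b_k^i=Q_{k,j}\hat Q_jb_{j+q}^i .
\]
Since $j+q\le\min\{2k,L-1\}$, Theorem \ref{thm:lin} and Lemma \ref{lem:rank} give $\epsilon_k\le Cq/k$.

Consider the blocks of $\hat J$ that use a given $j$. Their columns lie in the column space of the matrix with rows $\nu_i\hat Q_jb_{j+q}^i$, which has rank at most $Cn\gamma/q$. There are at most $L/q$ values of $j$. Hence $\rank\hat J\le CnL\gamma/q^2\le N/2$ if $C_1$ is large. Lemma \ref{lem:lowrank} gives
\[
\lambda_*\le Cq+C\sum_{2q\le k\le L}q/k\le C\tau\log(2+L/\tau).
\]

(c) Consider a neuron of layer $l$ that is not unstable. Its column in $B_l$ is either zero or a linear combination of the columns of $B_{l+1}$. By induction, the columns of $B_a,\dots,B_L$ together span a space of dimension at most $1+\sum_{l\ge a}U_l$. Take $\hat f_{k-1}^i=\nu_if_{k-1}^1$ for all $k$, $\hat b_1^i=0$, and $\hat b_k^i=b_k^i$ for $k\ge2$. By Lemma \ref{lem:mis} and $\log L\le\gamma$,
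\[
\rank\hat J\le1+\sum_{l\ge2}U_l\le Cn\gamma^{3/2}\le N/2 .
\]
By \eqref{eq:lin0} we have $\epsilon_k\le C/k^2$. Lemma \ref{lem:lowrank} gives $\lambda_*\le C$.

(d) Here $U=\sum_lU_l\le Cn\gamma^{3/2}$. As in (c), the columns of all the $B_l$ span a space of dimension at most $1+U$. Likewise, the column in $F_l$ of a neuron that is not unstable is a linear combination of the columns of $F_{l-1}$. So the columns of all the $F_l$ span a space of dimension at most $d+U$. Every column of $J$ is the entrywise product of a vector from each of these spaces. Thus $\rank J\le(d+U)(1+U)$.\qed

\section{Deferred Proofs from Section \ref{sec:sv}}\label{app:sv}
\paragraph{Proof of Lemma \ref{lem:pot}.}
(a) We use \cite[Corollary 3.3]{Tropp}: a fixed symmetric matrix $H$ and a random symmetric matrix $Z$ satisfy $\E\tr e^{H+Z}\le\tr\exp(H+\log\E e^Z)$. The inequalities $e^{-t}\le1-t+t^2$ for $t\ge0$ and $\log t\le t-1$ give
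\[
\log\E e^{-\lambda Y_j}\preceq\E e^{-\lambda Y_j}-I\preceq-\lambda(1-\lambda\rho)\E Y_j .
\]
Apply the cited inequality to one summand at a time.

(b) Write $H=DH_0D$, where $H_0$ has unit diagonal and $D\succeq\sqrt h\,I$ is diagonal. Put $G=DMD$, so that $M\circ H=G\circ H_0$. Let $(y_j)$ and $(z_i)$ be orthonormal eigenbases of $G$ and $G\circ H_0$. The numbers $z_i^T(y_jy_j^T\circ H_0)z_i$ form a doubly stochastic matrix, which maps the eigenvalues of $G$ to those of $G\circ H_0$. By convexity, $\Phi(G\circ H_0)\le\Phi(G)$. Finally, $G$ has the same spectrum as $M^{1/2}D^2M^{1/2}\succeq hM$.\qed

\paragraph{Proof of Lemma \ref{lem:acc}.}
Iterate \eqref{eq:step}, starting from $j=R$ and $\lambda=\lambda_0$. Every value of $\lambda$ that occurs lies in $[c_1\lambda_0,2\lambda_0]$, and $\Phi(\lambda M_0)\le N$. Hence $\E[\ind_{\cE_R}\Phi(\lambda_0M_R)]\le Ne^{-c_1\lambda_0R\mu}$. Now use $\Phi(\lambda_0M_R)\ge e^{-\lambda_0\lmin(M_R)}$ and Markov's inequality.\qed

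\paragraph{Proof of Lemma \ref{lem:had}.}
Write $\Gamma=\Gamma_{l-1}$, $u=\bar u_{l-1}$, $\rho=1-u\ge0$ and $\theta=uN^{-1/r}/16$. Lemma \ref{lem:geom}(b), Assumption \ref{as:size}(a) and the second condition in \eqref{eq:wide} give $|\Gamma_{ij}-\rho|\le\theta/2$ for $i\ne j$. Also $u/N\le\theta/2$, since $N\ge C_0$ and $r\ge2$. Thus every row average of $\Gamma$ is within $\theta$ of $\rho$. With $1_N$ the all-ones vector, define
\[
a=\frac{\Gamma1_N}{N\sqrt{\rho+\theta}},\qquad G=\Gamma-aa^T .
\]
Since $1_N^T\Gamma1_N\le N^2(\rho+\theta)$, Cauchy--Schwarz gives $G\succeq0$. Moreover,
\[
|a_ia_j-\rho|\le\frac{3\rho\theta+\theta^2}{\rho+\theta}\le3\theta\qquad\text{for all }i,j .
\]
Hence $G_{ii}\ge u/2$, and $|G_{ij}|\le4\theta\le\frac12N^{-1/r}\sqrt{G_{ii}G_{jj}}$ for $i\ne j$. Rescale to unit diagonal and apply Gershgorin's theorem. This gives $G^{\circ t}\succeq\frac12\diag(G_{ii}^t)$ for $t\ge r$. Since $a_i^2=1-G_{ii}$,
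\[
\Gamma^{\circ q}=\sum_{t=0}^q\binom qt(aa^T)^{\circ(q-t)}\circ G^{\circ t}\succeq\frac12\diag\big(\PP(\mathrm{Bin}(q,G_{ii})\ge r)\big).
\]
For $q\ge q_0=\lceil16r/u\rceil$ these binomials have mean at least $8r$. By Chebyshev's inequality the probabilities are at least $1/2$. Finally, $q_0\asymp rl^2$ by \eqref{eq:orbit}.\qed

\paragraph{Proof of Lemma \ref{lem:lev}.}
Let $y_i=f_l^i/\|f_{l-1}^i\|=\sqrt{2/n_l}\,\sigma(W_l^Tv_{l-1}^i)$. Since $s_{l+1}\ge1$, the first bound of Theorem \ref{thm:sv} shows that the Gram matrix of the $y_i$ is at least $c\,r^{-3/2}l^{-3}I$. A unit vector $h$ in their span can therefore be written as $h=\sum_ia_iy_i$ with $\sum_i|a_i|\le C(Nr^{3/2}l^3)^{1/2}$. Write $h=\alpha y_1+h'$, where $h'=\sum_ia_i(y_i-y_1)$. By \eqref{eq:sup} and \eqref{eq:wide},
\[
\|h'\|_\infty\le C\sqrt{Nr^{3/2}l\gamma/n_l}\le C/\sqrt{C_0\gamma}.
\]
Since $\|y_1\|\ge1/4$, we have $|\alpha|\le4(1+\sqrt{n_l}\|h'\|_\infty)$. Also $\|y_1\|_\infty\le C\sqrt{\gamma/n_l}$. Hence
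\[
\|h\|_\infty\le C\sqrt{\gamma/n_l}+C\sqrt\gamma\,\|h'\|_\infty\le1/2 .
\]
The entry $(\Pi_l)_{jj}$ is the maximum of $h_j^2$ over such $h$, so the first claim follows.

For the second claim, condition on $\cF_{l-1}$ and put $Y_j=\phi_{l,j}\phi_{l,j}^T/n_l$. By Lemma \ref{lem:had} and \eqref{eq:tails},
\[
\sum_j\E Y_j=\tfrac12\kappa_0(\Gamma_{l-1})\succeq\tfrac18\sum_{q>q_0}q\alpha_q\,I\succeq\mu I,\qquad\mu=c\,r^{-1/2}/l .
\]
Apply Lemma \ref{lem:pot}(a) with $\rho=N/n_l$ and $\lambda=1/(2\rho)$, and then Markov's inequality. We get $\PP(\lmin(\sum_jY_j)\le\mu/4)\le Ne^{-\lambda\mu/4}$, and $\lambda\mu\ge cC_0\gamma$ by \eqref{eq:wide}.\qed

\section{Deferred Proofs from Section \ref{sec:lin}}\label{app:lin}
\paragraph{Proof of Theorem \ref{thm:lin}.}
Put $\nu=\|f_{k-1}^i\|/\|f_{k-1}^1\|$, which is $\cF_{k-1}$-measurable. By Lemma \ref{lem:geom}, $\|f_{k-1}^i-\nu f_{k-1}^1\|\le C/k$. By homogeneity, the remaining layers map these two vectors to $f_{L-1}^i$ and $\nu f_{L-1}^1$. Apply Lemma \ref{lem:prod} to the third factor in \eqref{eq:factors}, and use \eqref{eq:contract}. This gives $\|f_{L-1}^i-\nu f_{L-1}^1\|\le C/k$. Hence $|\nu_i-\nu|\le C/k$, and \eqref{eq:lin0} follows.

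The other two bounds are trivial for $p=k$, so assume $p>k$. Let $h_{k-1}$ be an $\cF_{k-1}$-measurable vector, and put $z_{k-1}=0$. For $k\le l<p$, put
\[
h_l=T_l^i\cdots T_k^ih_{k-1},\qquad z_l=h_l-T_l^1\cdots T_k^1h_{k-1},\qquad E_l=T_l^i-T_l^1 .
\]
Then $z_l=T_l^1z_{l-1}+E_lh_{l-1}$. The second term is supported on the neurons where the two patterns differ. On those neurons, the coordinates of $T_l^1z_{l-1}$ are bounded in absolute value by those of $E_lz_{l-1}$. Therefore
\[
\|z_l\|^2\le\|T_l^1z_{l-1}\|^2+\|E_lz_{l-1}\|^2+2\|E_lh_{l-1}\|^2\le(\chi_l+C/k)\|z_{l-1}\|^2+2\|E_lh_{l-1}\|^2 .
\]
Here $\chi_l$ is an admissible factor, and we used Lemma \ref{lem:mis}. There are at most $k$ steps, so by Lemma \ref{lem:prod} all products of consecutive factors $\chi_l+C/k$ are at most $C$. Thus
\begin{equation}\label{eq:err}
\|z_{p-1}\|^2\le C\sum_{l=k}^{p-1}\|E_lh_{l-1}\|^2 .
\end{equation}

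For \eqref{eq:linf}, take $h_{k-1}=f_{k-1}^i$, so that $h_l=f_l^i$. A column $w$ on which the two patterns differ satisfies $|\langle w,v_{l-1}^i\rangle|\le|\langle w,v_{l-1}^i-v_{l-1}^1\rangle|$. By Lemmas \ref{lem:geom} and \ref{lem:mis},
\[
\|E_lf_{l-1}^i\|^2\le4\|E_l(v_{l-1}^i-v_{l-1}^1)\|^2\le C/k^3 .
\]
Insert this into \eqref{eq:err}.

For \eqref{eq:linb}, note that $b_k^i-Q_{k,p}b_p^i=AW_L$ for an $\cF_{L-1}$-measurable matrix $A$. Take $h_{k-1}=e$, the extra neuron introduced after \eqref{eq:dual}. Then $A^Tg=T_{L-1}^i\cdots T_p^iz_{p-1}$. Lemma \ref{lem:prod} gives $\|A^Tg\|\le2\|z_{p-1}\|$ and $\|h_l\|\le2$. Lemma \ref{lem:mis} gives $\|E_lh_{l-1}\|^2\le C/k$. Now apply \eqref{eq:err} and \eqref{eq:dual}.\qed

\paragraph{Proof of Lemma \ref{lem:rank}.}
For $k<j$ we have
\[
Q_{k,j}^T=W_j^T\,T_{j-1}^1\cdots T_{k+1}^1\,\sqrt{2/n_k}\,\Sigma_k^1 .
\]
W.o.p.\ each of the $n_k$ columns of the middle product has norm at most $2$, and $\|W_j\|,\|W_{j+q}\|\le Ce^\gamma$. Hence $\|Q_{k,j}\|\le Ce^\gamma$ for all $k\le j$. The same formula expresses $Q_{j,j+q}^T$ through the $n\times n$ matrix $V=T_{j+q-1}^1\cdots T_{j+1}^1$. It therefore suffices to approximate $V$ within $e^{-4\gamma}$ by a matrix of rank at most $Cn\gamma/q$.

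Let $m\le n$ and $j<l<j+q$, and let $G\in\RR^{n\times m}$ be $\cF_{l-1}$-measurable. Given $\cF_{l-1}$, the rows of $T_l^1G$ are i.i.d. By symmetry their second moment matrix is $G^TG/n$, unless $f_{l-1}^1=0$, in which case they vanish. A square matrix with $m$ i.i.d.\ rows of second moment matrix $M$ has expected squared determinant $m!\det M$. By the Cauchy--Binet formula,
\[
\E\big[\det\big((T_l^1G)^TT_l^1G\big)\mid\cF_{l-1}\big]\le\binom nm\frac{m!}{n^m}\det(G^TG)\le e^{-m(m-1)/(2n)}\det(G^TG).
\]
Iterate this over the $q-1$ factors of $V$, starting from each set of $m$ coordinate vectors. Let $\varsigma_m$ be the $m$-th largest singular value of $V$. The sum of the principal $m\times m$ minors of $V^TV$ is at least $\varsigma_m^{2m}$, so
\[
\E\,\varsigma_m^{2m}\le n^me^{-(q-1)m(m-1)/(2n)} .
\]
By Markov's inequality, w.o.p.\ $\varsigma_m^2\le e^{C\gamma-(q-1)(m-1)/(2n)}$. Choose $m-1=\lceil C_1n\gamma/q\rceil$ with $C_1$ large. This is at most $2C_1n\gamma/q$, because $q\le L\le n$. If $m>n$, no approximation is needed. Otherwise $\varsigma_m\le e^{-4\gamma}$, and we keep the top $m-1$ singular values of $V$.\qed

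\end{document}
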